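# The Price of Nash Reversion in Cross-Silo Federated Learning: A Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Organizations in cross-silo federated learning (FL) retrain a shared model many times, so the threat of future punishment can deter free riding. Zhang, Ma and Chen formulated this interaction as a repeated game and optimized a cooperative scheme enforced by Nash reversion, which answers a deviation with the one-shot equilibrium forever. We determine how much training data this choice of punishment can forfeit. We work in their model: $N$ clients with equally large data sets and a common discount factor $\delta$, an inverse-square-root accuracy loss, observable contributions, pure strategies and no transfers. In the worst case over clients' valuations, the best subgame perfect Nash equilibrium (SPNE) collects $\Theta(1+(\delta N)^{1/3})$ times as much data as the best Nash-reversion equilibrium. For every fixed $\delta$ we find the exact leading constant as $N\to\infty$. It lies in $(2,3]$ and equals $3$ when $\delta\ge 1-1/\sqrt2$. For fixed $\delta$ we also construct federations in which Nash reversion leaves all but $O(N^{2/3})$ clients free riding, although a one-slot punishment makes every client use all its data. If no client may be worse off than in the one-shot equilibrium, the worst ratio over valuations and discount factors is $\Theta(N^{1/4})$. Finally, we give a closed formula for the optimum of every instance, accurate up to a factor that depends only on $\delta$.

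## 1 Introduction

### 1.1 Background and Motivations

A cross-silo federation, such as a group of hospitals, produces a model that every member receives. Each member bears its own training cost, so members who value the model little prefer to leave the work to others.

Zhang, Ma and Chen [1] showed that repetition eases this problem. They give some free riders a common positive quota and enforce it by Friedman's punishment [2], under which any deviation sends the federation back to the one-shot Nash equilibrium (NE). In their experiments, the best such quota increases the training data by up to 82.3%.

Their optimization fixes the punishment in advance, and Nash reversion is a mild punishment in this game. Clients with high valuations keep training at the NE, so a deviator still receives a good model. A harsher punishment needs these clients to hold data back, and they are the ones who suffer most from doing so. It is therefore unclear how harsh a credible punishment can be.

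**Key Question 1:** *How much training data can any SPNE sustain at a given discount factor?*

Nash reversion is simple, and a designer might accept a constant-factor loss to keep it. A loss that grows with the federation would be harder to accept.

**Key Question 2:** *By what factor can an arbitrary SPNE outperform every scheme enforced by Nash reversion?*

### 1.2 Contributions

We answer both questions in the model of [1], with pure strategies, equal data set sizes and a common discount factor $\delta$.

- *Optimum of Every Instance:* An explicit formula gives the largest sustainable amount of data within a factor $O((1-\delta)^{-3/2})$, for arbitrary valuations and any number $N$ of clients (Theorem 1).
- *Failure of Nash Reversion:* For fixed $\delta$ and large $N$, there are instances with $N-O(N^{2/3})$ free riders of whom Nash reversion converts none, even with unequal and time-varying quotas. Another SPNE obtains all the data of all clients (Theorem 2).
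- *Sharp Cube-Root Law:* The worst-case ratio in Key Question 2 is $\Theta(1+(\delta N)^{1/3})$, with absolute constants (Theorem 3). Our main result is that, for fixed $\delta$, it equals $(\kappa(\delta)+o(1))(\delta N)^{1/3}$ with an explicit $\kappa(\delta)\in(2,3]$ (Theorem 4).
- *Cooperation That Harms No Client:* If every client must do at least as well as at the NE, the ratio is $\Theta(\min\{1/\delta,\,1+(\delta N)^{1/3}\})$ (Theorem 5).

### 1.3 Related Work

**One-Shot Incentives in FL:** Tang and Wong [5] treat the cross-silo model as a public good. Karimireddy *et al.* [6] exhibit severe free riding and design mechanisms against it. Donahue and Kleinberg [7] and Procaccia *et al.* [8] compare equilibria with a social optimum. We instead compare two classes of self-enforcing long-term agreements.

**Repeated Interaction in FL:** The closest work is [1], from which we take the model and the stage equilibrium. Its scheme is a particular Nash-reversion equilibrium, so our separations apply to it. Our upper bounds are relative to the best equilibrium of that class. Chen *et al.* [9] use zero-determinant strategies to control welfare, and Yi *et al.* [10] use grim-trigger strategies in a different participation game.

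**Punishments in Repeated Games:** It is classical that harsher punishments can improve on Nash reversion. We use two ideas of Abreu: the stick-and-carrot punishment [3], and the use of each player's worst equilibrium to bound all equilibria [4]. Pecorino [11] studies group size in repeated public good provision under trigger strategies. Wolitzky [12] proves that grim trigger sustains maximal cooperation in a class of games where contributing nothing is a dominant stage action. That property fails in the game of [1].

We know of no earlier worst-case bound on the data lost through Nash reversion in this game. Section 2 states the model, and Sections 3 and 4 analyze the stage game and the repeated game. Section 5 gives numerical values, and Section 6 concludes. The appendices contain the proofs.

## 2 System Model

There are $N\ge2$ clients, each holding $D$ samples in every time slot. In each slot they run one FL process of $G$ iterations. In [1], a client $n$ that uses $d_n\in[0,D]$ samples incurs the cost
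$$\rho_n\Big(\frac{1}{\sqrt{G\sum_j d_j}}+\frac1G\Big)+E_nd_n+C_n+p .$$
Here $\rho_n>0$ is its valuation of accuracy and $E_n>0$ is its computation cost per sample. The communication cost $C_n$ and the server fee $p$ are constants.

We set $x_n=d_n/D$, drop the constants and divide by $E_nD$. This leaves incentives unchanged and gives
$$c_n(\boldsymbol x)=a_n\ell(X)+x_n,\qquad X=\sum_jx_j,\qquad \ell(X)=X^{-1/2},\tag{1}$$
where $a_n=\rho_n/(E_n\sqrt G D^{3/2})$ and $\ell(0)=\infty$. We define the *target* $h_n$ of client $n$ by
$$a_n=2h_n^{3/2}.$$
An *instance* is a list of $N$ positive targets. All parameters are common knowledge, contributions are observed after each slot, and strategies are pure.

## 3 Stage Game Analysis

### 3.1 Nash Equilibrium

**Game 1 (Stage Game).**
- *Players:* the $N$ clients.
- *Strategies:* client $n$ picks $x_n\in[0,1]$.
- *Objectives:* client $n$ minimizes (1).

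An NE $\boldsymbol x^*$ exists [1, Theorem 1]. Since $\partial c_n/\partial x_n=1-(h_n/X)^{3/2}$, each client wants to move the total toward its target. At an NE with total $X^*>0$, clients with $h_n>X^*$ therefore choose $1$ and clients with $h_n<X^*$ choose $0$. Hence
$$|\{n:h_n>X^*\}|\le X^*\le|\{n:h_n\ge X^*\}|.\tag{2}$$
Only one number satisfies (2), so all NEs have the same total.

### 3.2 Influence of a Single Client

Let $b_n(y)=\min_{z\in[0,1]}\{a_n\ell(y+z)+z\}$ be the best-response cost when the others supply $y$. It is nonincreasing in $y$. The function $a_n\ell(X)+X$ has minimum $3h_n$ at $X=h_n$, so
$$\begin{aligned}&b_n(y)\ge3h_n-y,\quad\text{with equality if }0\le h_n-y\le1,\\&b_n(y)\le2h_n\quad\text{if }y\ge h_n.\end{aligned}\tag{3}$$

**Lemma 1.** *Every profile with $X>0$ satisfies*
$$b_n(X-x_n)-a_n\ell(X)\le\min\Big\{\frac{3h_nx_n}{X},\ \frac98\sqrt{\frac{h_n}{X}}\Big\}.$$

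*Proof.* See Appendix A.

The first bound is proportional to the client's share $x_n/X$. We can therefore sum it over clients without losing a factor of $N$.

## 4 Repeated Game Analysis

### 4.1 Repeated Game Modeling

**Game 2 (Repeated Game).**
- *Players:* the $N$ clients, with discount factor $\delta\in(0,1)$.
- *Strategies:* client $n$ picks $x_n^t\in[0,1]$ in slot $t=0,1,\dots$ as a function of all earlier profiles.
- *Objectives:* client $n$ minimizes $V_n=(1-\delta)\sum_t\delta^tc_n(\boldsymbol x^t)$.

Write $L=(1-\delta)\sum_t\delta^t\ell(X^t)$ and $\bar x_n=(1-\delta)\sum_t\delta^tx_n^t$, so that $V_n=a_nL+\bar x_n$. The *data* of an equilibrium is $W=\sum_n\bar x_n$. On a constant path it is the total per slot, which is the quantity maximized in [1].

**Definition 1.** A *reversion equilibrium* is an SPNE that follows a prescribed path until someone deviates, and plays an NE of Game 1 in all later slots. The path may vary across clients and over time.

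**Definition 2.** Let $W^{\rm opt}$ and $W^{\rm rev}$ be the suprema of $W$ over all SPNEs and over all reversion equilibria. The *price of Nash reversion* $\Gamma(N,\delta)$ is the supremum of $W^{\rm opt}/W^{\rm rev}$ over instances with $N$ clients.

Over all SPNEs of an instance, put
$$v_n=\sup V_n,\qquad \bar L=\sup L,\qquad \underline X=\inf X^0 .$$
A client can repeat its best response to $y=0$ forever. Hence $\bar L$ is finite, all totals on an equilibrium path are positive, and
$$v_n\le b_n(0),\qquad v_n\le a_n\bar L+1.\tag{4}$$
Every continuation of an SPNE is an SPNE. As in [4], considering a deviation in slot $0$ gives
$$V_n\le(1-\delta)\,b_n(X^0-x_n^0)+\delta v_n.\tag{5}$$
When the NE is unique, reversion equilibria satisfy (5) with $c_n(\boldsymbol x^*)$ in place of $v_n$.

### 4.2 Cooperative Participation Strategies

We first record what Nash reversion can achieve. Define
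$$\Psi(y)=\sum_n\min\{1,\delta a_n\ell(y)\}.$$

**Lemma 2.** *If $Q>X^*$ and $\sum_n\min\{1,\delta a_n(\ell(X^*)-\ell(Q))\}\ge Q$, then some reversion equilibrium has a constant path with total at least $Q$. Consequently, every instance has a reversion equilibrium with a constant path and total at least $\max\{X^*,\Psi(X^*)/8\}$.*

*Proof.* See Appendix B.

Our second strategy is a stick-and-carrot scheme in the sense of [3]. Choose quotas $q_n$ and levels $z_n$ with $0\le q_n\le z_n\le1$. Let $Q=\sum_nq_n$, and choose $S$ with $1\le S<Q$. The *slowdown of client $n$* is the profile of total $S$ in which $n$ supplies $z_n$ and each $j\ne n$ supplies
$$q_j\,\frac{S-z_n}{Q-q_n}\le q_j .$$
The *slowdown strategy* prescribes this profile if $n$ was the only deviator in the preceding slot. In every other case it prescribes $\boldsymbol q$.

**Lemma 3.** *Let $P_n=a_n(\ell(S)-\ell(Q))+z_n-q_n$. The slowdown strategy is an SPNE if*

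- *(a) $\ell(S)-\ell(S+1)\le\delta(\ell(S)-\ell(Q))$;*
- *(b) $q_n\le\delta P_n$ for every $n$;*
- *(c) $a_n\ell(S)+S-3h_n\le\delta P_n$ whenever $z_n>q_n$.*

**Corollary 1.** *Any quotas with $0\le q_n\le\min\{1,(\delta h_n)^{3/2}\}$ and $Q\ge4/\delta$ form the constant path of an SPNE.*

*Proof.* See Appendix C for both statements.

Under Nash reversion a deviator still receives a model trained on $X^*$ data sets. The slowdown behind Corollary 1 uses only $1/\delta$ data sets, however large $X^*$ is.

### 4.3 Limits of Subgame Perfect Nash Equilibria

Three lemmas bound all SPNEs. The first relates data to the worst equilibrium costs.

**Lemma 4.** *Every instance satisfies*
$$W^{\rm opt}\le4X^*+\sum_{n:\,h_n\le X^*}\min\{1,\delta v_n\}.$$
*If the NE is unique, the same bound holds for $W^{\rm rev}$ with $c_n(\boldsymbol x^*)$ in place of $v_n$.*

The second limits how far training can credibly fall. Put
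$$Z=\min\{X^*,1/\delta\},\qquad Y_0=\frac{(1-\delta)^2}{\delta(2-\delta)} .$$
For $X>0$, the inequality $(1-\delta)\ell(X)\le\ell(X+1)$ holds exactly when $X\ge Y_0$, with equality only at $Y_0$.

**Lemma 5.** *Every instance has $\underline X\ge(1-\delta)^2Z/44$. For fixed $\delta$, along any sequence of instances with $X^*\to\infty$,*
$$\liminf\underline X\ge Y_0,\qquad\limsup\bar L\le\ell(Y_0+1)=\sqrt{\delta(2-\delta)} .$$

The third turns this floor into bounds on the worst costs.

**Lemma 6.** *Every client has $v_n\le34(1-\delta)^{-3/2}a_n\ell(Z)$. If $h_n\le X^*$, then also $\min\{1,\delta v_n\}\le30\,\delta h_n$.*

*Proof.* See Appendix D for Lemmas 4–6.

We can now answer Key Question 1.

**Theorem 1.** *Let $\Phi=X^*+\Psi(Z)$. For every instance and every $\delta\in(0,1)$,*
$$\Phi/17\le W^{\rm opt}\le34(1-\delta)^{-3/2}\,\Phi .$$
*Data at least $\Phi/17$ is obtained on a constant path, enforced by either Nash reversion or a slowdown.*

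*Proof.* See Appendix E.

For fixed $\delta$, longer punishments and time-varying quotas thus gain at most a constant factor over these two simple strategies.

### 4.4 The Price of Nash Reversion

For an integer $K$ and $0<h<K<N$, let $\mathcal I(K,h)$ be the instance with $K$ *strong* clients of target $N$ and $N-K$ *weak* clients of target $h$. Its NE is unique: strong clients choose $1$, weak clients choose $0$, and $X^*=K$.

**Theorem 2.** *Fix $\delta\in(0,1)$ and $h,\varepsilon>0$, and let $K=\lceil(1+\varepsilon)h(\delta N)^{2/3}\rceil$. For all large $N$, no weak client ever contributes on the path of any reversion equilibrium of $\mathcal I(K,h)$, so $W^{\rm rev}=K$. If $h\ge1/\delta$, the same instance has an SPNE in which every client uses all its data in every slot.*

*Proof.* See Appendix F.

Theorem 2 explains the exponent. Reversion threatens a weak client with a loss of order $K^{-1/2}$, so it can extract order $N/\sqrt K$ data from all of them together. This no longer outweighs $K$ once $K$ has order $N^{2/3}$. A slowdown still extracts order $N$. The next theorem shows that no instance has a gap of larger order.

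**Theorem 3.** *For all $N\ge2$ and $\delta\in(0,1)$,*
$$\max\{1,(\delta N)^{1/3}/12\}\le\Gamma(N,\delta)\le8+76(\delta N)^{1/3}.$$

*Proof.* See Appendix G.

To state the exact constant, let $Y=\max\{1,Y_0\}$, and let $s\in(0,1)$ solve
$$2s^3-(1+\delta)(3s^2-1)=\delta/Y.\tag{6}$$
The left side decreases from $1+\delta$ to $-2\delta$ on $[0,1]$, so $s$ exists and is unique. Define
$$\kappa_A=\Big(\frac4{\delta Y}\Big)^{1/3},\qquad\kappa_B=3-\frac{Y-1}{Ys^2},\qquad\kappa(\delta)=\max\{\kappa_A,\kappa_B\}.$$

**Theorem 4.** *For every fixed $\delta\in(0,1)$,*
$$\lim_{N\to\infty}\frac{\Gamma(N,\delta)}{(\delta N)^{1/3}}=\kappa(\delta).$$
*Moreover $2<\kappa(\delta)\le3$, and $\kappa(\delta)=3$ exactly when $\delta\ge\delta_0:=1-1/\sqrt2$.*

*Proof.* See Appendix H.

The two constants come from two uses of the slowdown. For $\kappa_A$, weak clients supply almost all their data and are disciplined by the poorer model alone. For $\kappa_B$, they have partial quotas, and a deviator must use its whole data set during the slowdown. When $\delta\ge\delta_0$, the deviator trains almost alone in that slot. The upper bound shows that no other punishment, of any length, gives a larger constant.

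### 4.5 Cooperation That Harms No Client

In the full-participation SPNE of Theorem 2, weak clients are worse off than at the NE. The scheme of [1] is designed to avoid this. Let $W^{\rm par}$ be the supremum of $W$ over SPNEs for which some NE $\boldsymbol x^*$ has $V_n\le c_n(\boldsymbol x^*)$ for all $n$. Let $\Gamma^{\rm par}(N,\delta)$ be the supremum of $W^{\rm par}/W^{\rm rev}$ over instances with $N$ clients.

**Theorem 5.** *Let $\mu=\min\{1/\delta,(\delta N)^{1/3}\}$. For all $N\ge2$ and $\delta\in(0,1)$,*
$$\max\{1,\mu/24\}\le\Gamma^{\rm par}(N,\delta)\le\min\{9/\delta,\ 8+76(\delta N)^{1/3}\}.$$
*In particular, $\sup_\delta\Gamma^{\rm par}(N,\delta)=\Theta(N^{1/4})$.*

*Proof.* See Appendix I.

Under this requirement, Nash reversion loses only a bounded factor at each fixed $\delta$. For impatient clients the loss can still be polynomial in $N$.

## 5 Numerical Results

**The leading constant.** Evaluating the formula of Theorem 4 gives the following values.

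| $\delta$ | 0.05 | 0.10 | 0.20 | 0.25 | $\ge0.293$ |
|---|---|---|---|---|---|
| $\kappa(\delta)$ | 2.05 | 2.11 | 2.24 | 2.49 | 3 |
| Attained by | $\kappa_A$ | $\kappa_A$ | $\kappa_A$ | $\kappa_B$ | $\kappa_B$ |

**Comparison on the instance of [1].** The default experiment there has $N=100$, $D=10^4$, $G=50$, $E_n=0.985\times10^{-8}$ and $\rho_n=n$. Thus $a_n\approx14.36\,n$ and $X^*\approx50.5$. The scheme of [1] reaches its maximum, $1.96$ times the NE data, for $\delta\ge0.87$.

Nash reversion cannot enforce full participation here at any discount factor. Client 1 would bear a cost of about $2.44$ per slot, whereas deviating keeps its cost below $2.03$ in every slot.

Now apply Lemma 3 with $q_n=z_n=1$ and $S=3$. Condition (a) holds for $\delta\ge0.163$, and condition (b) holds for $\delta\ge0.146$. All 100 clients therefore use all their data at an SPNE whenever $\delta\ge0.163$.

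## 6 Conclusion

In the repeated cross-silo FL game of [1], changing the punishment can multiply the training data by $(\kappa(\delta)+o(1))(\delta N)^{1/3}$ relative to the best use of Nash reversion. No pure-strategy SPNE achieves more, and punishments lasting one slot attain this bound. The exact constant under mixed strategies and the case of unequal data set sizes remain open.

## Appendix A: Proof of Lemma 1

Let $\lambda=h_n/X$. If $\lambda\ge1$, the choice $z=x_n$ bounds the left side by $x_n$, which is below both claimed bounds.

If $\lambda<1$, choose $z=\lambda x_n$. The new total is $(1-x_n/X)X+(x_n/X)h_n$. By convexity of $\ell$, the left side is at most
$$\frac{x_n}X\big(2h_n-a_n\ell(X)\big)+\lambda x_n=x_n(3\lambda-2\lambda^{3/2}).$$
This is at most $3\lambda x_n$. It is also at most $\frac98\sqrt\lambda$, because $3\sqrt\lambda-2\lambda\le\frac98$. ∎

## Appendix B: Proof of Lemma 2

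Here and in Appendix C it suffices to check one-slot deviations. Indeed, induction then excludes deviations confined to the first $t$ slots. Stage costs are nonnegative and the prescribed continuation costs are bounded. An arbitrary deviation therefore gains at most $O(\delta^t)$ for every $t$, and so gains nothing.

For $T>X^*$ define
$$f_n(T)=\begin{cases}1,&T\le h_n,\\ \min\{1,\delta a_n(\ell(X^*)-\ell(T))\},&T>h_n.\end{cases}$$
These functions are upper semicontinuous and $\sum_nf_n(Q)\ge Q$. So there is a largest $T\ge Q$ with $\sum_nf_n(T)\ge T$. By maximality, the right limits satisfy $\sum_nf_n(T+)\le T$. Choose $q_n\in[f_n(T+),f_n(T)]$ with sum $T$. Nash reversion enforces $\boldsymbol q$ if every client has
$$c_n(\boldsymbol q)\le(1-\delta)b_n(T-q_n)+\delta c_n(\boldsymbol x^*).$$

If $h_n\ge T$, then $q_n$ is a best response. Also $x_n^*=1$, so $c_n(\boldsymbol q)\le c_n(\boldsymbol x^*)$, and the inequality holds.

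If $h_n<T$, a best response does not raise the total, so $b_n(T-q_n)\ge a_n\ell(T)$. The inequality then follows from $c_n(\boldsymbol x^*)\ge a_n\ell(X^*)$ and $q_n\le\delta a_n(\ell(X^*)-\ell(T))$.

For the last claim, repeating the NE suffices if $\Psi(X^*)\le8X^*$. Otherwise take $Q=\Psi(X^*)/2>4X^*$. Then $\ell(X^*)-\ell(Q)\ge\ell(X^*)/2$, so the first claim applies. ∎

## Appendix C: Proofs of Lemma 3 and Corollary 1

**Lemma 3.** A one-slot deviation by $n$ changes the next profile from $\boldsymbol q$ to the slowdown of $n$, and changes nothing later. This raises its next stage cost by $P_n$. We must show that its immediate gain is at most $\delta P_n$.

Every prescribed total is at least $S$. An increase therefore gains at most $a_n(\ell(S)-\ell(S+1))$, which is at most $\delta P_n$ by (a) and $z_n\ge q_n$.

A decrease gains at most the prescribed contribution. This is at most $q_n$, and so is covered by (b), except in the client's own slowdown with $z_n>q_n$. There (3) bounds the gain by
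$$a_n\ell(S)+z_n-b_n(S-z_n)\le a_n\ell(S)+S-3h_n,$$
and (c) applies. ∎

**Corollary 1.** Take $z_n=q_n$ and $S=1/\delta$. Then $\ell(S)-\ell(Q)\ge\sqrt\delta/2$ and $\ell(S)-\ell(S+1)\le\delta^{3/2}/2$, which gives (a). Also $\delta P_n\ge a_n\delta^{3/2}/2=(\delta h_n)^{3/2}$, which gives (b). ∎

## Appendix D: Proofs of Lemmas 4–6

**Lemma 4.** We have $V_n\ge(1-\delta)a_n\ell(X^0)+\bar x_n$. Together with (5), Lemma 1 and $\bar x_n\le1$, this gives
$$\bar x_n\le\min\{1,\delta v_n\}+3h_nx_n^0/X^0 .$$
Over clients with $h_n\le X^*$, the last terms sum to at most $3X^*$. By (2), the remaining clients supply at most $X^*$. The argument for reversion equilibria is the same. ∎

**Lemma 5.** Suppose first that $X^*\ge1$. Put $g(X)=X+1-X/X^*$, which is nondecreasing, and $\eta=\frac12(X^*)^{-3/2}$. By (2), in every SPNE some client has both $h_n\ge X^*$ and $x_n^0\le X^0/X^*$. Its deviation to $1$ makes the total at least $g(X^0)$. Apply (5) and (4), and divide by $a_n\ge1/\eta$:
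$$L\le(1-\delta)\ell(g(X^0))+\delta\bar L+\eta.\tag{7}$$
Since $L\ge(1-\delta)\ell(X^0)$, taking suprema yields
$$(1-\delta)\ell(\underline X)\le\bar L\le\ell(g(\underline X))+\frac{\eta}{1-\delta}.\tag{8}$$
If $X^*\to\infty$, every finite limit point $X$ of $\underline X$ thus satisfies $(1-\delta)\ell(X)\le\ell(X+1)$, so $X\ge Y_0$. The bound on $\limsup\bar L$ follows from (8) and the monotonicity of $g$.

Now consider any instance and let $m=\min\{1,X^*\}$. A client with $h_n\ge X^*$ can supply $m$ forever, so $a_nL\le a_n\ell(m)+m\le\frac32a_n\ell(m)$. Hence
$$\underline X\ge\tfrac49(1-\delta)^2m.$$
This proves the first claim if $X^*\le1$ or $\delta\ge\frac12$, since then $Z\le2m$.

Otherwise $\underline X\ge\frac19$. We may assume $\underline X\le X^*/2$, so that $g(\underline X)\ge\underline X+\frac12$. Multiply (8) by $\sqrt{\underline X}$ and use $1-\sqrt t\ge(1-t)/2$:
$$\frac1{4\underline X+2}\le1-\sqrt{\frac{\underline X}{\underline X+1/2}}\le\delta+\frac1{X^*}\le\frac2Z .$$
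Thus $Z\le8\underline X+4\le44\underline X$. ∎

**Lemma 6.** Put $u=(1-\delta)\underline X$. Every SPNE has $(1-\delta)x_n^0\le v_n$, so $x_n^0/X^0\le\min\{1,v_n/u\}$. Apply Lemma 1 in (5) and take the supremum:
$$v_n\le a_n\ell(\underline X)+3h_n\min\{1,v_n/u\}.\tag{9}$$
If $h_n\le u/6$, this gives $v_n\le2a_n\ell(\underline X)$. Otherwise $3h_n=\frac32a_n\ell(h_n)\le4a_n\ell(u)$. In both cases $v_n\le5a_n\ell(u)$. Lemma 5 and $5\sqrt{44}<34$ give the first claim.

For the second claim, if $h_n\le1$ then $v_n\le b_n(0)=3h_n$. If $\delta h_n\ge\frac12$, the claim is immediate. In the remaining case $\delta<\frac12$ and $h_n\le Z\le176\underline X$. Then (9) gives $v_n\le(2\sqrt{176}+3)h_n<30h_n$. ∎

## Appendix E: Proof of Theorem 1

The upper bound follows from Lemmas 4 and 6.

If $X^*<4/\delta$, then $Z\ge X^*/4$, so $\Psi(Z)\le2\Psi(X^*)$. The equilibrium of Lemma 2 then has total at least $\Phi/17$.

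If $X^*\ge4/\delta$, take $q_n=\min\{1,(\delta h_n)^{3/2}\}$. Clients with $h_n\ge X^*$ have quota $1$, so $Q\ge X^*$ by (2), and Corollary 1 applies. Since $\delta a_n\ell(Z)=2(\delta h_n)^{3/2}$, we also have $Q\ge\Psi(Z)/2$. Hence $Q\ge\Phi/3$. ∎

## Appendix F: Proof of Theorem 2

Every tail of the path of a reversion equilibrium is again such a path. The derivation of (7), with continuation cost $c_n(\boldsymbol x^*)$, shows that these paths satisfy
$$(1-\delta)\big(\ell(X^0)-\ell(X^0+1-X^0/K)\big)\le\delta\ell(K)+\tfrac12K^{-3/2}.$$
The right side tends to $0$ as $N\to\infty$, while the left side stays away from $0$ if $X^0$ stays bounded. So the infimum $m$ of $X^0$ over reversion equilibria tends to infinity.

Let $\zeta\le N$ be the supremum of $\sum_{n\text{ weak}}\bar x_n$ over reversion equilibria, and let $a=2h^{3/2}$. Fix one such equilibrium, and let $L'$ be the value of $L$ for its tail starting at slot $1$. A weak client has $V_n=(1-\delta)a\ell(X^0)+\delta aL'+\bar x_n$ and NE cost $a\ell(K)$. From (5), Lemma 1 and $(1-\delta)x_n^0\le\bar x_n$,
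$$(1-3h/m)\,\bar x_n\le\delta a(\ell(K)-L').$$
Convexity gives $\ell(K)-\ell(X)\le(X-K)/(2K^{3/2})$. In every slot, $X-K$ is at most the weak clients' total. Therefore $a(\ell(K)-L')\le(h/K)^{3/2}\zeta$. For large $N$, summing over weak clients and taking the supremum gives
$$(1-3h/m)\,\zeta\le\delta N(h/K)^{3/2}\zeta\le(1+\varepsilon)^{-3/2}\zeta .$$
Since $m\to\infty$, this forces $\zeta=0$ for large $N$.

The last claim is Corollary 1 with all quotas equal to $1$. ∎

## Appendix G: Proof of Theorem 3

From now on write $r=(\delta N)^{1/3}$.

**Upper bound.** For $Q>W^{\rm rev}$, put $\tau=\delta(\ell(X^*)-\ell(Q))$ and $\mathcal B=\{n:\tau a_n<1\}$. Lemma 2 implies
$$(N-|\mathcal B|)+2\tau\sum_{n\in\mathcal B}h_n^{3/2}<Q.\tag{10}$$
Hölder's inequality gives
$$\delta\sum_{n\in\mathcal B}h_n\le r\Big(\delta\sum_{n\in\mathcal B}h_n^{3/2}\Big)^{2/3}.\tag{11}$$
Take $Q=4W^{\rm rev}\ge4X^*$, so that $\tau\ge\delta\ell(Q)$. By (10) and (11), fewer than $Q$ clients lie outside $\mathcal B$, and $\delta\sum_{\mathcal B}h_n\le2^{-2/3}rQ$. Lemmas 4 and 6 now give
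$$W^{\rm opt}\le4X^*+Q+30\cdot2^{-2/3}rQ\le(8+76r)W^{\rm rev}.$$

**Lower bound.** Since $\Gamma\ge1$, assume $r\ge12$. Take $\mathcal I(K,1/\delta)$ with $K=\lceil N/r\rceil$. Then $K\le2N/r$ and $r^2\le\delta K\le2r^2$. Corollary 1 gives $W^{\rm opt}=N$. A weak client's NE cost is $2\delta^{-3/2}\ell(K)$, so Lemma 4 gives
$$W^{\rm rev}\le4K+\frac{2N}{\sqrt{\delta K}}\le6K\le\frac{12N}r.\tag{12}$$
The ratio is therefore at least $r/12$. ∎

## Appendix H: Proof of Theorem 4

### H.1 The Constants

Write $\kappa=\kappa(\delta)$, $h_A=(Y/(4\delta^2))^{1/3}$ and $h_B=Ys^2$. Then $\kappa_Ah_A=1/\delta$ and $\kappa_Bh_B=3h_B-(Y-1)$. Direct substitution and (6) give
$$2h_i^{3/2}\ell(Y)+1=(1+\delta)\kappa_ih_i\qquad(i=A,B).\tag{13}$$

If $\delta\ge\delta_0$, then $Y=1$, $\kappa_B=3$ and $\kappa_A^3=4/\delta<27$. At $s^2=\frac12$ the left side of (6) is below $\delta$, so $h_B<\frac12<h_A$.

If $\delta<\delta_0$, then $Y=Y_0>1$, $\kappa_B<3$ and $\kappa_A^3=4(2-\delta)/(1-\delta)^2\in(8,16)$. Also $2\delta Y<1$ and $h_A>(2\delta_0)^{-2/3}$. Hence
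$$2<\kappa<3,\qquad h_B<Y<h_A,\qquad h_A>\tfrac98.\tag{14}$$

This proves the claims about the range of $\kappa$. In both cases $h_B<h_A$, so (13) gives $0<\delta\kappa_Bh_B<1$.

### H.2 The Lower Bound

Fix $i\in\{A,B\}$, $\varepsilon>0$ and $0<q<\delta\kappa_ih_i$, and note that $q<1$. Use the instance of Theorem 2 with $h=h_i$. Give strong clients $q_n=z_n=1$ and weak clients the quota $q$. We first evaluate the conditions of Lemma 3 for a weak client, with $S$ replaced by $Y$ and $\ell(Q)$ replaced by $0$.

- For $i=A$, take $z_n=q$. Then $\delta P_n=1>q$, so (b) is strict, and (c) is not needed.
- For $i=B$, take $z_n=1$. By (13), $P_n=(1+\delta)\kappa_Bh_B-q>\kappa_Bh_B$, and the left side of (c) equals $\delta\kappa_Bh_B$. So (b) and (c) are strict.

Fix $S>Y$ close enough to $Y$ that these inequalities stay strict. Since $S>Y_0$, condition (a) is also strict when $\ell(Q)$ is replaced by $0$. As $Q\ge Nq\to\infty$, all these conditions hold for large $N$. So does (b) for strong clients, whose $a_n$ tends to infinity.

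Lemma 3 and Theorem 2 now give
$$\Gamma(N,\delta)\ge\frac{Nq}K=(1-o(1))\frac{q}{(1+\varepsilon)\delta h_i}\,r .$$
Letting $q\uparrow\delta\kappa_ih_i$ and $\varepsilon\downarrow0$ proves $\liminf\Gamma/r\ge\kappa$.

### H.3 A Sharp Bound for One Client

**Lemma 7.** *Fix $\delta$ and $\varepsilon>0$. There is $M$ such that, in every instance with $X^*\ge M$, every client satisfies $\min\{1,\delta v_n\}\le(\kappa+\varepsilon)\delta h_n$.*

*Proof.* Otherwise there is a sequence of instances with $X^*\to\infty$, each containing a client $n$ with
$$v_n>(\kappa+\varepsilon)h_n,\qquad h_n<\frac1{\delta\kappa}\le h_A .$$

Suppose $\delta\ge\delta_0$, so that $\kappa=3$. By (3) and (4), $h_n>1$. Hence $\delta<\frac13$ and $h_n<1/(3\delta_0)<1.21$. By Lemma 5, eventually $\bar L<\frac34$. Then (4) gives
$$v_n/h_n\le1/h_n+2\bar L\sqrt{h_n}<2.65,$$
a contradiction. Assume from now on that $\delta<\delta_0$.

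*Step 1: the first slot of a harsh punishment has a small total.* In each instance choose an SPNE with $V_n$ close to $v_n$, and put $y=X^0-x_n^0$. By (5), we can arrange both $v_n-V_n\to0$ and $b_n(y)>\kappa h_n$.

Since $\kappa>2$, (3) forces $y<h_n$. Thus $X^0$ is bounded, and Lemma 5 gives $\liminf h_n\ge Y-1>0$. If $X^0>h_n$, then $0<h_n-y<1$, so $b_n(y)=3h_n-y$. Therefore
$$X^0\le h_n\qquad\text{or}\qquad X^0-1\le y<(3-\kappa)h_n .$$

Pass to a subsequence on which $h_n\to h$, $v_n\to v$, $X^0\to\xi_0\in[Y,\infty)$ and $X^1\to\xi_1\in[Y,\infty]$. Here $0<h\le h_A$ and $\kappa h<v<\infty$. Put $e=\xi_0-Y\ge0$.

The first alternative gives $e\le h-Y\le h-h_B$. Since $Y-1=(3-\kappa_B)h_B\ge(3-\kappa)h_B$, the second gives $e\le(3-\kappa)(h-h_B)$. By (14), in either case
$$h_B\le h\le h_A,\qquad e\le h-h_B.\tag{15}$$

*Step 2: credibility limits the loss in the second slot.* Combine (7) with $L\ge(1-\delta)(\ell(X^0)+\delta\ell(X^1))$. Use Lemma 5 and the identity $\ell(Y+1)=(1-\delta)\ell(Y)$. In the limit, with $\ell(\infty)=0$,
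$$\delta\ell(\xi_1)\le\big(\ell(Y)-\ell(\xi_0)\big)-\big(\ell(Y+1)-\ell(\xi_0+1)\big).$$
Let $d=\ell(Y)-\ell(\xi_0)$. For $t\ge1$ we have $|\ell'(t)|\le\frac12$ and $|\ell'(t+1)|\ge\frac13|\ell'(t)|$. Hence
$$0\le d\le\tfrac12(h-h_B),\qquad\delta\ell(\xi_1)\le\tfrac23d.\tag{16}$$

*Step 3: the punished client's cost is at most $\kappa h$.* Apply (5) and the second bound of Lemma 1 to the continuation from slot $1$:
$$V_n\le(1-\delta)\big(a_n\ell(X^0)+1\big)+\delta(1-\delta)\big(a_n+\tfrac98\sqrt{h_n}\big)\ell(X^1)+\delta^2v_n .$$
Take limits, move $\delta^2v$ to the left, divide by $1-\delta$ and use (16):
$$(1+\delta)v\le2h^{3/2}\ell(Y)+1+\tfrac34\,d\sqrt h\,\big(1-\tfrac89h\big).$$
The last term is at most $\frac34(1-h/h_A)(h-h_B)$. For $h\ge\frac98$ this holds by (15), because the term is nonpositive. For $h<\frac98$ it follows from (16), $\sqrt h<2$ and $h_A>\frac98$. Thus $(1+\delta)(v-\kappa h)\le\varphi(h)$, where
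$$\varphi(t)=2t^{3/2}\ell(Y)+1-(1+\delta)\kappa t+\frac{3}{4h_A}(h_A-t)(t-h_B).$$
On $[h_B,h_A]$ we have
$$\varphi''(t)=\frac3{2\sqrt{Yt}}-\frac3{2h_A}\ge0$$
by (14). By (13), $\varphi\le0$ at both endpoints. So $\varphi(h)\le0$, contradicting $v>\kappa h$. ∎

### H.4 The Upper Bound

Take any sequence of instances with $N\to\infty$. After passing to a subsequence, $X^*$ is either bounded or tends to infinity.

If $X^*$ is bounded, so is $X^*/Z=\max\{1,\delta X^*\}$. Since $\Psi(Z)\le\sqrt{X^*/Z}\,\Psi(X^*)$, Theorem 1 and Lemma 2 show that $W^{\rm opt}/W^{\rm rev}$ is bounded.

If $X^*\to\infty$, fix $\varepsilon>0$ and use (10) with $Q=(1+\varepsilon)W^{\rm rev}$. Every client with $h_n\ge X^*$ has
$$\tau a_n\ge2\delta X^*\big(1-(1+\varepsilon)^{-1/2}\big),$$
which eventually exceeds $1$. By (2), at least $X^*$ clients then lie outside $\mathcal B$, so (10) gives
$$2\tau\sum_{n\in\mathcal B}h_n^{3/2}<Q-X^*.$$
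Convexity of $\ell$ gives $2\tau\ge\delta(Q-X^*)Q^{-3/2}$. Hence $\delta\sum_{\mathcal B}h_n^{3/2}\le Q^{3/2}$, and (11) yields $\delta\sum_{\mathcal B}h_n\le rQ$. By Lemmas 4 and 7, eventually
$$W^{\rm opt}\le4X^*+Q+(\kappa+\varepsilon)rQ\le(1+\varepsilon)\big(5+(\kappa+\varepsilon)r\big)W^{\rm rev}.$$
Letting $\varepsilon\downarrow0$ proves $\limsup\Gamma/r\le\kappa$. ∎

## Appendix I: Proof of Theorem 5

**Upper bound.** If $V_n\le c_n(\boldsymbol x^*)$, then $\bar x_n\le x_n^*+\min\{1,a_n\ell(X^*)\}$. Summing and applying Lemma 2,
$$W^{\rm par}\le X^*+\Psi(X^*)/\delta\le9W^{\rm rev}/\delta .$$
The other upper bound is Theorem 3.

**Lower bound.** The instance with all targets equal to $N$ has $X^*=N$ and ratio $1$. So assume $\mu\ge24$, and use the instance of (12). Give strong clients the quota $1$ and weak clients the quota $q=\mu/(2r)\le\frac12$. Then
$$Q\ge Nq\ge\mu K/4\ge4K\ge4/\delta,$$
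so Corollary 1 applies.

Strong clients contribute the same amount as at the NE and receive a better model. A weak client's accuracy cost falls by
$$2\delta^{-3/2}\big(\ell(K)-\ell(Q)\big)\ge\frac1{\delta\sqrt{\delta K}}\ge\frac1{\sqrt2\,\delta r}>q .$$
Every client is therefore strictly better off than at the NE. By (12), the ratio is at least $Q/(6K)\ge\mu/24$.

Finally, $\mu^4\le r^3/\delta=N$, with equality at $\delta=N^{-1/4}$. This gives the last claim. ∎
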